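# Instance-Optimal Function Evaluation via Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating $f(\mu)$ to accuracy $\varepsilon$ when the coordinates of $\mu\in\mathbb R^n$ are available only through noisy samples. We treat every function of the form $f(\mu)=\inf_a\sum_i\phi_a(\mu_i)$ with convex $\phi_a$. This class contains the $\ell_p$ norms, top-$k$ sums, the maximum, log-sum-exp and the variance. We determine its sample complexity on every instance and at every accuracy, up to logarithmic factors and a factor of two in $\varepsilon$. A single sampling rule, which never looks at $f$, matches the best correct algorithm that is given both $f$ and the exact list of means, in unknown order. The main tool is a lower bound for adaptive sampling from a known finite population, proved through a stability property of permanents. We also obtain a closed form for the instance complexity of $\|\mu\|_2^2$, and the minimax complexity of every symmetric norm.

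## 1 Introduction

Baharav, Cheng, Pilanci and Tse (2022) asked how many noisy coordinate queries are needed to evaluate a known function at an unknown point. For $f$ with an $L$-Lipschitz gradient, they learn the gradient, sample in proportion to it, and use

$$\tilde O\left(\frac{\|\nabla f(\mu)\|_1^2}{\varepsilon^2}+\frac{n^2L}{\varepsilon}\right)\tag{1}$$

samples. They reduce $n^2$ to $n^{3/2}$ for $\|\mu\|_2^2$, and ask which other functions admit better rates. Their lower bound covers linear functions and static allocations.

The first term of (1) describes the limit $\varepsilon\to0$, in which it is cheap to find out which arms matter. With many arms and a finite budget, most of the arms that matter may never be found. Their contribution must then be inferred from the few that are, as in a poll. The gradient does not describe the resulting error, and many functions of interest have no gradient.

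We determine the complexity in all of these regimes for **min-sum functions**, the real-valued functions

$$f(\mu)=\inf_{a\in\mathcal A}\sum_{i=1}^n\phi_a(\mu_i),\qquad \phi_a:\mathbb R\to\mathbb R\text{ convex}.\tag{2}$$

These are the optimal values of decision problems whose loss is convex in the arm mean. The set $\mathcal A$ is arbitrary, and $f$ need not be smooth or convex. The class is closed under sums, minima and concave nondecreasing transformations. It contains all $\ell_p$ norms, top-$k$ sums, ordered weighted norms, log-sum-exp, the standard deviation and the Gini mean difference.

Our benchmark is the best correct algorithm designed for one function and one list of means, which lacks only the order of the list. We show that the Hyperband sampling pattern of Li et al. (2017), equipped with a new confidence set, matches this benchmark up to logarithmic factors and a factor of two in accuracy. This holds for every min-sum function on **every** instance. The function is used only to decide when to stop and what to report.

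For example, the optimal error for $\|\mu\|_2^2$ with $T\ge n$ samples is, up to logarithmic factors in $T$,

$$\Psi_T(\mu)=\frac{\|\mu\|_1}{\sqrt T}+\frac nT+\Bigg(\frac nT\sum_{i:\ \mu_i^2\le n/T}\mu_i^2\Bigg)^{1/2}.\tag{3}$$

The first term is the gradient term of (1). The last is the polling error, which can exceed the other two by a power of $n$.

The main difficulty is the lower bound. A competitor that knows the means can use them as fingerprints: it can notice that arms were added by finding the same value twice. This advantage is real, and we show that it rules out instance optimality for some symmetric convex functions. We prove, however, that fingerprints do not help to notice that arms were *removed*. Min-sum functions are concave under mixing of populations, which turns this one-sided statement into a matching bound for estimation.

### 1.1 Outline

Section 2 reviews related work, and Section 3 defines the problem. Section 4 gives the algorithm and the main theorem. Section 5 treats thresholding and general symmetric convex functions, and states the lower bound. Section 6 concludes. All proofs are in the appendices.

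## 2 Related work

### 2.1 Functionals of arm means

Wang et al. (2022) find minimax rates for the mean, quantiles, trimmed mean and maximum of an infinite reservoir of arms, under regularity assumptions. Lee and Valiant (2021) determine the cost of estimating the fraction of positive coins in a mixture. Their bound is the closest precedent for our polling term. In both works the arms are independent draws, whereas ours exhaust a list known to the algorithm.

With arbitrary unit-norm linear measurements, Maiti et al. (2026) estimate $\|\mu\|_2$ from $O(n/\varepsilon^2)$ samples. Meisami (2026) studies the corresponding question for other action sets. These are worst-case results for different measurement models.

### 2.2 Instance optimality

Garivier and Kaufmann (2016) obtain instance optimality for best arm identification as the error probability tends to zero, a limit in which polling plays no role. Benchmarks based on permuting the arms were used for identification by Chen et al. (2017) and Simchowitz et al. (2017).

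Our lower bound reveals heavily sampled arms to the algorithm, a device related to that of Feige et al. (1994). Permanents arise for nonadaptive permutation mixtures in Han and Niles-Weed (2024). Barvinok (2016) studies permanents of nearly constant matrices. We prove the estimate that we need directly.

### 2.3 Subsampling and multilevel estimation

Hyperband runs sequential halving (Karnin et al., 2013) on random subsets of several sizes. Our estimator telescopes across precisions, as in multilevel Monte Carlo (Giles, 2008; Giles and Haji-Ali, 2019). One data summary is known to serve many symmetric functions in streaming (Błasiok et al., 2017) and in distribution property estimation (Acharya et al., 2017), with worst-case guarantees.

## 3 Problem Formulation

There are $n\ge2$ arms. A pull of arm $i$ returns $\mu_i$ plus independent standard normal noise. An algorithm is *$\varepsilon$-correct* for $f$ if, on every $\nu\in\mathbb R^n$, it returns a value farther than $\varepsilon$ from $f(\nu)$ with probability at most $0.1$. We define

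$$\mathrm{OPT}(f,\mu,\varepsilon)=\inf_{\varepsilon\text{-correct algorithms}}\mathbb E[\text{pulls on a uniformly random permutation of }\mu].$$

For nonconstant symmetric convex $f$ we have $\mathrm{OPT}\ge0.8n$. Indeed, such an $f$ is unbounded along every coordinate line, so each arm must be pulled with probability at least $0.8$.

For a vector $v$, let $\Sigma_k(v)$ be the sum of its $k$ largest entries, and put

$$N_v(x)=\#\{i:v_i>x\},\qquad G_v(t)=\sum_i(v_i-t)_+=\int_t^\infty N_v(x)\,dx.$$

Then $\Sigma_k(v)=\min_t\{kt+G_v(t)\}$. We write $u\preceq v$ if any of the following equivalent conditions holds (Marshall et al., 2011):

- $u$ and $v$ have equal sums, and $\Sigma_k(u)\le\Sigma_k(v)$ for all $k$;
- $u$ lies in the convex hull of the permutations of $v$;
- $\sum_i\phi(u_i)\le\sum_i\phi(v_i)$ for every convex $\phi$.

A function is *Schur-convex* if it is nondecreasing in this order. Min-sum functions and symmetric convex functions are Schur-convex.

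Throughout, $S=\lceil\log_2n\rceil$ and $J=S^2$. The letter $C$ denotes absolute constants. The notation $\tilde O$ hides powers of the logarithms of $n$, $1/\delta$ and its own argument. In the analysis we index the arms so that $\mu_1\ge\dots\ge\mu_n$, and write $N=N_\mu$.

## 4 Adaptive Sampling Scheme

The algorithm builds confidence bands for the curves $G_\mu$ and $G_{-\mu}$. Round $r=0,1,\dots$ has resolution $\gamma=2^{-r}$ and failure probability $\delta_r=\delta8^{-r-1}$. Its parameters are

$$h=r+1,\qquad\sigma_\ell=2^{-\ell},\qquad\lambda=\lceil\log(8h(n+1)^5/\delta_r)\rceil,\qquad B=128\Lambda/\gamma^2,$$

where $\Lambda$ is the least power of two that is at least $\lambda(32JhS)^2$.

To *measure arm $i$ at level $\ell$*, we take the average $\bar X$ of $8\lambda/\sigma_\ell^2$ fresh pulls and set $x_{i,\ell}=\max\{x_{i,\ell-1},\bar X-\sigma_\ell/2\}$, with $x_{i,-1}=-\infty$. Within one pass of steps 1–3 below, each measurement is made at most once and is then reused.

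> **Algorithm 1.** For $r=0,1,\dots$:
>
> 1. Measure every arm at level $0$.
> 2. For each *bracket* $s=0,\dots,S$, draw a set $A_s$ containing each arm independently with probability $2^{-s}$. For $j=0,\dots,h-1$, keep the $B\sigma_j^2$ remaining arms of the bracket with the largest $x_{i,j}$ (all of them if there are fewer), and measure them at level $j+1$.
> 3. Form the curves $\underline G,\overline G$ in (4), and the set $\{\nu:\underline G(t)\le G_\nu(t)\le\overline G(t-\gamma/2)\text{ for all }t\}$.
> 4. Repeat steps 1–3 with negated observations to constrain $G_{-\nu}$. Let $\mathcal C$ be the set of $\nu$ satisfying both families of constraints.
> 5. If $\sup_{\mathcal C}f-\inf_{\mathcal C}f\le2\varepsilon$, return the midpoint of these two values.

The curves are built from the increments $d_{i,\ell}(t)=(x_{i,\ell}-t)_+-(x_{i,\ell-1}-t)_+$. Each increment is counted in the densest bracket that cannot have discarded the arm.

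Let $\beta_{\ell,s}$ be the largest value of $x_{i,j}+\sigma_j$ over arms $i$ that bracket $s$ discards at a level $j<\ell$, or $-\infty$ if there are none. Put $\theta_{\ell,0}=\infty$, $\theta_{\ell,s}=\min_{s'<s}\beta_{\ell,s'}$, and

$$E_{\ell,s}(t,u)=\{i:\ \theta_{\ell,s+1}<x_{i,\ell}\le\theta_{\ell,s},\ \ d_{i,\ell}(t)>u\}.$$

Let $\hat M_{\ell,s}(t,u)$ be $2^s$ times the number of members of this set that reach level $\ell$ in bracket $s$. Let $R_{\ell,s}(t,u)$ be $\sqrt{2^s\lambda}$ if $s\ge1$ and $t+u<\theta_{\ell,s}$, and zero otherwise. Then

$$\overline G(t),\ \underline G(t)=\sum_i(x_{i,0}-t)_++\sum_{\ell=1}^h\sum_{s=0}^S\int_0^{\sigma_{\ell-1}}\Big(\sqrt{\hat M_{\ell,s}(t,u)}\pm R_{\ell,s}(t,u)\Big)_+^2du,\tag{4}$$

with the plus sign for $\overline G$.

We next define the complexity measure. A *cell* is a pair $c=(K,\rho)$ with $K,\rho/\gamma\in\{1,2,4,\dots\}$, $4K\le n$, and $w_c:=K\gamma^2/\rho^2\ge1$. There are at most $S$ cells for each $K$, and at most $\min\{J,n/2\}$ in all. The *crowd* of $c$ consists of arms $K+1,\dots,2K$. We put

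$$y_c=\mu_{2K}+\rho,\qquad I_c=[\mu_K,y_c),\qquad o_c=\#\{i:\mu_i\ge y_c\},$$

and call $I_c$ the *window*. It may be empty, and its length is at most $\rho$.

Resolving the crowd to precision $\rho$ costs $K/\rho^2$ pulls. With $\gamma^{-2}$ pulls, therefore, only a fraction $1/w_c$ of the arms in the window can be found. A count $M$ inferred from such a sample has error about $w_c+\sqrt{w_cM}$. This suggests the envelopes

$$N^+(x)=N(x)+\sum_{c:\,x\in I_c}\Big(w_c+\sqrt{w_c(N(x)-o_c)}\Big),$$

$$N^-(x)=\max_{a\in\{0,\dots,N(x)\}}\Big\{a-\sum_{c:\,x\in I_c}\sqrt{w_c(a-o_c)_+}\Big\}.$$

Let $G^\pm(t)=\int_t^\infty N^\pm$. The *band* $\mathcal B_\gamma(\mu)$ is the set of $\nu$ such that

$$G^-(t+\gamma)\le G_\nu(t)\le G^+(t-\gamma)\quad\text{for all }t,\tag{5}$$

and such that $-\nu$ satisfies (5) with the envelopes of $-\mu$. Finally, let

$$\omega_\gamma(f,\mu)=\sup_{\mathcal B_\gamma(\mu)}f-\inf_{\mathcal B_\gamma(\mu)}f.$$

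**Proposition 1.** *Round $r$ uses $\tilde O(n+\gamma^{-2})$ pulls. With probability at least $1-\delta_r$, it produces a set with $\mu\in\mathcal C\subseteq\mathcal B_\gamma(\mu)$.*

**Theorem 1.** *Let $f$ be a min-sum function, $\mu\in\mathbb R^n$ and $\varepsilon>0$. Let $\gamma_*$ be the largest $\gamma\in\{1,\frac12,\frac14,\dots\}$ with $\omega_\gamma(f,\mu)\le2\varepsilon$, or $0$ if there is none. Algorithm 1 errs by more than $\varepsilon$ with probability at most $\delta$. It uses $\tilde O(n+\gamma_*^{-2})$ pulls, both in expectation and with probability $1-\delta$. Moreover,*

$$\gamma_*^{-2}\le1+CS^{12}\,\mathrm{OPT}(f,\mu,\varepsilon/2).$$

*In particular, Algorithm 1 uses $\tilde O\big(n+\mathrm{OPT}(f,\mu,\varepsilon/2)\big)$ pulls on every instance.*

The upper bound is proved in Appendix A. A bracket discards an arm only when many arms are nearly as good, and those arms form the crowd of a cell that accounts for the resulting error. The comparison with OPT follows from Theorem 4 below.

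For the squared norm the complexity has a closed form, with no loss in accuracy.

**Corollary 1.** *Let $T^*=\inf\{T:\Psi_T(\mu)\le\varepsilon\}$, with $\Psi_T$ as in (3). Then $\mathrm{OPT}(\|\cdot\|_2^2,\mu,\varepsilon)=\tilde\Theta(n+T^*)$, and Algorithm 1 attains this bound.*

At $\mu=0$ we have $T^*=n/\varepsilon$, a factor $\sqrt n$ below the bound of Baharav et al. If $\sqrt n$ coordinates equal $\sqrt\varepsilon\,n^{-1/8}$ and the rest vanish, then $T^*\asymp n^{5/4}/\varepsilon$, although the gradient term is only $n^{3/4}/\varepsilon$.

### 4.1 Gain of adaptivity

It may be surprising that the sampling rule can ignore $f$. The gradient of a symmetric convex function is ordered like $\mu$, so its $k$-th largest positive entry is at most $\|\nabla f\|_1/k$. Halving gives the $k$-th best arm about $T/k$ pulls. It therefore dominates every gradient-proportional allocation at a logarithmic cost. The sparser brackets take over where the order cannot be resolved.

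The gain from these brackets is not visible to first order. For $\|\mu\|_1$ all partial derivatives have the same magnitude, which suggests uniform sampling. Yet uniform sampling needs $\tilde\Omega(n^3/\varepsilon^2)$ pulls in the worst case (Cai and Low, 2011). Algorithm 1 needs $\tilde O(n+n^2/\varepsilon^2)$, by Theorem 3 below.

## 5 Algorithmic Extensions

### 5.1 Thresholding variant

To decide whether $f(\mu)>\tau$, we stop once all points of $\mathcal C$ give the same answer. Define $\mathrm{OPT}_\tau(f,\mu)$ as before, over algorithms that give a wrong answer with probability at most $0.1$ on every instance. Certifying that the threshold is exceeded requires no structure beyond Schur-convexity.

**Theorem 2.** *This variant gives a wrong answer with probability at most $\delta$. For every Schur-convex $f$ and every $\mu$ with $f(\mu)>\tau$, it uses $\tilde O(n+\mathrm{OPT}_\tau(f,\mu))$ pulls in expectation.*

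### 5.2 General symmetric convex functions

Proposition 1 does not involve $f$, so it also gives guarantees outside the class (2).

**Theorem 3.** *Let $f$ be symmetric and convex.*

*(a) If $f$ is $b$-Lipschitz in the Euclidean norm, Algorithm 1 uses $\tilde O(n+nb^2/\varepsilon^2)$ pulls. For every symmetric norm, with $b$ its Lipschitz constant, this is minimax optimal up to logarithmic factors.*

*(b) If $\nabla f$ is $L$-Lipschitz, Algorithm 1 uses $\tilde O\big(n+\|\nabla f(\mu)\|_1^2/\varepsilon^2+n^{3/2}L/\varepsilon\big)$ pulls.*

Part (b) extends the improved rate of Baharav et al. for $\|\mu\|_2^2$ to all smooth symmetric convex functions, without knowledge of $L$. Optimality on every instance, however, cannot extend to all symmetric convex functions.

**Proposition 2.** *For infinitely many $n$ there are a symmetric convex $f$ and an $\varepsilon>0$ with the following property. Every $\varepsilon$-correct algorithm has expected cost $\tilde\Omega(n^{1/25})\cdot\mathrm{OPT}(f,\mu,\varepsilon)$ on some $\mu$.*

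### 5.3 Lower bound

**Theorem 4.** *There is an absolute constant $c_0>0$ such that the following holds for every $\mu$ and $\gamma$, with $T=c_0\gamma^{-2}S^{-12}$.*

*(a) If $f$ is min-sum and $\omega_\gamma(f,\mu)>4\varepsilon$, then $\mathrm{OPT}(f,\mu,\varepsilon)\ge T/2$.*

*(b) If $f$ is Schur-convex and $f(\mu)>\tau\ge f(\nu)$ for some $\nu\in\mathcal B_\gamma(\mu)$, then $\mathrm{OPT}_\tau(f,\mu)\ge T/2$.*

The proof is in Appendix B. Suppose that $M$ arms lie in a window where a fraction $1/w$ can be found. The usual change of measure can hide changes to about $w$ arms. We show that about $\sqrt{wM}$ randomly chosen arms can be lowered into the crowd undetected, even if their means are distinct and known. Doing this in every cell reaches the lower edge of the band, and concavity under mixing accounts for the upper edge.

## 6 Conclusions and Future Work

For min-sum functions, one sampling rule is nearly optimal on every instance and at every accuracy, and its cost is given by the explicit quantity $\omega_\gamma$. Knowing the function or the list of means is worth only logarithmic factors and a factor of two in accuracy.

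We have not optimized the logarithmic factors, which are large, and we have counted samples rather than computation. A practical version of the algorithm remains to be designed. The upper bound needs only sub-Gaussian noise, while the lower bound uses Gaussian noise of equal variance. It would be interesting to find the instance complexity when the variances are unequal and unknown.

## A Proofs for Algorithm 1

**Proof sketch.** We define a good event on which all measurements and subsample counts are accurate. We then attach a cell to each pair $(\ell,s)$, and charge that pair's error in (4) to the cell.

We use the Chernoff bound in the following form. If $X$ is a sum of independent Bernoulli variables, each tail of $\sqrt X-\sqrt{\mathbb EX}$ beyond $\sqrt\lambda$ has probability at most $e^{-\lambda}$.

### A.1 Algorithm terminates correctly

Fix a round and a sign. Draw all the values $x_{i,\ell}$ in advance, independently of the sets $A_s$. The good event consists of the following two statements.

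First, $\mu_i-\sigma_\ell\le x_{i,\ell}\le\mu_i$ for all $i$ and $\ell$. Second,

$$\Big|\sqrt{2^s|E\cap A_s|}-\sqrt{|E|}\Big|\le\sqrt{2^s\lambda}\tag{6}$$

for every $s$ and every set of the form

$$E=\{i\le p:\ \alpha<x_{i,\ell}\le\alpha',\ \ x_{i,\ell}-x_{i,\ell-1}>u\}.$$

There are at most $h(n+1)^4$ such sets. By a union bound, the good event holds for both signs with probability at least $1-\delta_r$. We assume it from now on.

The family contains every prefix $[p]$. For $u\ge0$, we have $d_{i,\ell}(t)>u$ exactly when $x_{i,\ell}>t+u$ and $x_{i,\ell}-x_{i,\ell-1}>u$. Hence the family also contains every set $E_{\ell,s}(t,u)\cap[p]$.

By (6), $|A_S|\le4\lambda$, so the last bracket discards nothing. The intervals $(\theta_{\ell,s+1},\theta_{\ell,s}]$ therefore partition $\mathbb R$. Since $0\le d_{i,\ell}\le\sigma_{\ell-1}$, telescoping gives

$$\sum_i(x_{i,h}-t)_+=\sum_i(x_{i,0}-t)_++\sum_{\ell,s}\int_0^{\sigma_{\ell-1}}M_{\ell,s}(t,u)\,du,\qquad M_{\ell,s}:=|E_{\ell,s}|.\tag{7}$$

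An arm in $E_{\ell,s}\cap A_s$ has $\mu_i\ge x_{i,\ell}>\beta_{\ell,s}$, so it reaches level $\ell$ in bracket $s$. Thus $\hat M_{\ell,s}=2^s|E_{\ell,s}\cap A_s|$. When $R_{\ell,s}=0$, either $s=0$ or $E_{\ell,s}$ is empty. In every case,

$$\big|\sqrt{\hat M}-\sqrt M\big|\le R.$$

So (7) lies between $\underline G(t)$ and $\overline G(t)$. Since $x_{i,h}\le\mu_i\le x_{i,h}+\gamma/2$, we conclude that $\mu\in\mathcal C$.

### A.2 Bounding the sample complexity

Call $(\ell,s)$ *active* if $s\ge1$ and $\theta_{\ell,s}>-\infty$. Only these pairs have $R\ne0$, and there are at most $hS$ of them. Put $\zeta=4\sqrt{\lambda/\Lambda}\le1/(8JhS)$.

**Lemma 1.** *Each active pair has a cell $c=(K,\rho)$ with $w_c=2^s\Lambda$, $\rho\ge\sigma_{\ell-1}$ and $y_c>\theta_{\ell,s}+\sigma_\ell$. In particular, every member of $E_{\ell,s}$ has index larger than $o_c$.*

*Proof.* Write $\theta=\theta_{\ell,s}$. At some level $j<\ell$, bracket $s-1$ discarded an arm with $x_{i,j}\ge\theta-\sigma_j$. The $B\sigma_j^2\ge4\lambda$ arms that it kept all have mean at least $\theta-\sigma_j$. By (6) applied to a prefix, at least $2^sB\sigma_j^2/8$ of the $n$ arms have such a mean.

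Take $K=2^sB\sigma_j^2/32$ and $\rho=2\sigma_j$. Then $4K\le n$, $w_c=2^s\Lambda$ and $y_c\ge\theta+\sigma_j$. ∎

**Lemma 2.** *For all $t$, $\overline G(t)\le G^+(t-\gamma/2)$.*

*Proof.* Fix an active pair and its cell, and write $x=t+u$. Where $R>0$ we have $x<y_c$ and $M\le N(x)-o_c$. There,

$$(\sqrt{\hat M}+R)^2-M\le4R\sqrt M+4R^2\le\zeta\Big(w_c+\sqrt{w_c(N(x)-o_c)}\Big).$$

For $x\ge\mu_K$ this is at most $\zeta(N^+(x)-N(x))$. Points $x<\mu_K$ occur only if $N(t)\ge K$. They contribute at most

$$\zeta\rho\big(w_c+\sqrt{w_cN(t)}\big)=\zeta\big(K\gamma^2/\rho+\gamma\sqrt{KN(t)}\big)\le2\zeta\gamma N(t).$$

Summing over active pairs and using (7) gives $\overline G(t)\le G^+(t)+\frac\gamma2N(t)\le G^+(t-\gamma/2)$. ∎

For the lower curve, put

$$m_x(a)=\sum_{c=(K,\rho):\ \mu_K\le x}\sqrt{w_c(a-o_c)_+}.$$

Cells with $y_c\le x$ contribute nothing when $a\le N(x)$. Hence $N^-(x)=\max_{a\le N(x)}\{a-m_x(a)\}$, and $N^-$ is nonincreasing. Let $a(x)$ be the largest maximizer, and let $m(x)=m_x(a(x))\le a(x)$.

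The function $a(\cdot)$ is also nonincreasing. Indeed, for $x<x'$ the difference $m_{x'}-m_x$ is nondecreasing in $a$. If $a(x')>a(x)$, then $a(x')$ would be a larger maximizer at $x$.

**Lemma 3.** *If $c=(K,\rho)$ is a cell with $w_c\ge16J^2$, then for all $x$,*

$$\sqrt{w_c(a(x)-o_c)_+}\le4J\,m(x)+2(\gamma/\rho)\,a(x).$$

*Proof.* If $\mu_K\le x$, the left side is a term of $m(x)$. If $a(x)\ge K/2$, it is at most $(\gamma/\rho)\sqrt{Ka(x)}\le2(\gamma/\rho)a(x)$.

Otherwise $K\le N(x)$ and $K-m_x(K)\le N^-(x)<K/2$. So some cell $c'=(K',\rho')$ with $\mu_{K'}\le x$ has $w_{c'}(K-o_{c'})_+\ge K^2/(4J^2)$. It follows that

$$K'>K,\qquad w_{c'}\ge K/(4J^2)\ge w_c/(4J^2),\qquad y_{c'}>\mu_K.$$

Then $c''=(K',2\max\{\rho,\rho'\})$ has $w_{c''}\ge w_c/(16J^2)\ge1$, so it is a cell. Also $y_{c''}\ge y_{c'}+\rho>y_c$, so $o_{c''}\le o_c$. The left side is at most $4J$ times the term of $c''$ in $m(x)$. ∎

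**Lemma 4.** *For all $t$, $\underline G(t)\ge G^-(t+\gamma)$.*

*Proof.* For $u\ge0$, put

$$\xi(u)=t+\gamma/2+\max\{u,\gamma/2\},\qquad p(u)=a(\xi(u)),\qquad M'=|E_{\ell,s}(t,u)\cap[p(u)]|.$$

Applying (6) to this smaller set gives $(\sqrt{\hat M}-R)_+^2\ge M'-4R\sqrt{M'}$.

We first sum the terms $M'$. The function $\psi_i(d)=\int_0^d\mathbf 1\{i\le p(u)\}\,du$ is subadditive and at most $d$. Moreover, $i\le p(u)$ implies $\mu_i>t+u+\gamma/2$, and hence $x_{i,h}>t+u$. Therefore

$$\sum_i\Big[(x_{i,0}-t)_++\sum_\ell\psi_i(d_{i,\ell}(t))\Big]\ge\sum_i\psi_i\big((x_{i,h}-t)_+\big)=\int_0^\infty p=\frac\gamma2a(t+\gamma)+\int_{t+\gamma}^\infty a.$$

The left side is the right side of (7) with $M'$ in place of $M$.

For each active pair, Lemmas 1 and 3 bound the integral of $4R\sqrt{M'}$ by

$$\zeta\int_0^\rho\sqrt{w_c(p(u)-o_c)_+}\,du\le\zeta\Big[4J\int_0^\infty m(\xi(u))\,du+2\gamma a(t+\gamma)\Big]\le8J\zeta\Big[\frac\gamma2a(t+\gamma)+\int_{t+\gamma}^\infty m\Big].$$

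Since $8J\zeta hS\le1$, subtracting gives $\underline G(t)\ge\int_{t+\gamma}^\infty(a-m)=G^-(t+\gamma)$. ∎

*Proof of Proposition 1.* Lemmas 2 and 4 give $\mathcal C\subseteq\mathcal B_\gamma(\mu)$. A round makes at most $2\big(8\lambda n+32\lambda Bh(S+1)\big)$ pulls. ∎

*Proof of Theorems 1 and 2.* With probability at least $1-\delta$ every round has $\mu\in\mathcal C$, so any answer is correct. On the same event the algorithm stops by the round with $\gamma=\gamma_*$.

For the expectation, note that halving $\gamma$ keeps each remaining cell's window and reduces its weight. The cells with the new smallest width $\rho$ are new, so we use Theorem 4 to control later rounds when comparing with OPT. For the bound in terms of $\gamma_*$ it suffices that $\mathcal B_{\gamma/(8J)}\subseteq\mathcal B_\gamma$, and likewise for all finer dyadic resolutions. We verify this next.

Let $\gamma'\le\gamma/(8J)$ be dyadic. Call a cell at resolution $\gamma'$ *old* if $\rho\ge\gamma$ and *new* otherwise.

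- An old cell is also a cell at resolution $\gamma$, with weight at least $64J^2$ times larger.
- A new cell $(K,\rho)$ has weight $K\gamma'^2/\rho^2\le K$. Its window lies inside that of the cell $(K,\gamma)$, which has weight $K$ at resolution $\gamma$.

It is enough to prove the inclusion for the confidence sets, which we do by repeating Lemmas 2 and 4 with the envelopes at resolution $\gamma$. An active pair whose cell is old is charged to the same cell. For an active pair whose cell is new, $R>0$ forces $x<\mu_{2K}+\gamma$ and $R^2\le\zeta^2K\gamma'^2/\rho^2$. Such a pair is charged to $(K,\gamma)$, whose weight $K\ge16J^2$ and width $\gamma$ are at least those of the original cell. In both cases the conclusions of Lemma 1 hold with $w_c\ge2^s\Lambda$, which is all that Lemmas 2 and 4 use. Hence $\mathcal C\subseteq\mathcal B_\gamma(\mu)$ on the good event of every such round.

The algorithm therefore survives a round $r$ with $2^{-r}\le\gamma_*/(8J)$ with probability at most $\delta8^{-r-1}$. Round $r+1$ costs $\tilde O(n+4^r)$, so the expected cost is $\tilde O(n+\gamma_*^{-2})$.

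If $0<\gamma_*<1$, then $\omega_{2\gamma_*}>2\varepsilon$, and Theorem 4(a) at accuracy $\varepsilon/2$ gives the bound on $\gamma_*^{-2}$. If $\gamma_*=0$, it gives $\mathrm{OPT}=\infty$. Theorem 2 follows in the same way from Theorem 4(b), taking $\gamma_*$ to be the largest resolution at which $f>\tau$ on the whole band. ∎

## B Lower bound

**Proof sketch.** We show that randomly lowering arms into a crowd is hard to detect. We use this to build one alternative below the band. A second alternative, with a few planted arms, dominates the equal mixture of the first with any point of the band.

For random vectors $u,v$, let $d_T(u,v)$ be the largest total variation distance between the transcripts of an algorithm with at most $T$ pulls, run on a uniformly permuted $u$ or $v$. It satisfies the triangle inequality and is jointly convex. For fixed $u$ and random $v$,

$$d_T(u,v)^2\le T\max_i\mathbb E(v_i-u_i)^2.\tag{8}$$

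To see this, condition on $v$ and on the permutation. The relative entropy is then $\frac12\sum_i\mathbb E_u[T_i](v_i-u_i)^2$, where $T_i$ counts the pulls of entry $i$. Average, and apply Pinsker's inequality.

### B.1 Stability of permanents

Let $A$ be an $m\times m$ matrix with entries in $[1,1.1]$. Draw a perfect matching of rows to columns with probability proportional to the product of its entries. Let $\pi_{ij}(A)$ be the probability that row $i$ is matched to column $j$.

**Lemma 5.** *We have $\frac1{2m}\le\pi_{ij}(A)\le\frac2m$. If $A'$ is another such matrix that differs from $A$ only in column $l$, then*

$$|\log\pi_{ij}(A')-\log\pi_{ij}(A)|\le1/m\qquad\text{for all }i\text{ and all }j\ne l.$$

*Proof.* The minors obtained by deleting $(i,j)$ and $(i,j')$ differ in one column, up to order. So $\pi_{ij}/\pi_{ij'}\le1.1^2$, which gives the first claim.

We prove the second by induction on $m\ge2$. Let $k$ be the random row matched to $l$ under $A$, and let $\xi_k=A'_{kl}/A_{kl}\in[1/1.1,1.1]$. Then

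$$\frac{\pi_{ij}(A')}{\pi_{ij}(A)}=\frac{\mathbb E[\xi_k\mid i\to j]}{\mathbb E[\xi_k]}.$$

For distinct $j,j'\ne l$, the laws of $k$ given $i\to j$ and given $i\to j'$ come from two minors that differ in one column other than $l$. By induction, they are within $1/(m-1)\le2/m$ in total variation. For $m=2$ there is no such pair.

The unconditional law of $k$ is a mixture over $j'$, in which $j'=l$ has weight at most $2/m$. It is therefore within $4/m$ of the law given $i\to j$. So the logarithm of the displayed ratio has absolute value at most $(1.1^2-1)\cdot4/m\le1/m$. ∎

### B.2 Thinning is hard to detect

**Lemma 6.** *Let $v\in\mathbb R^n$. Let $\mathcal K$ be a set of $K$ indices, and let $\mathcal T$ be a disjoint set of at most $K$ indices. Suppose that the entries on $\mathcal K\cup\mathcal T$ lie in an interval of length $\rho>0$. There is a nonempty $\mathcal K'\subseteq\mathcal K$, depending only on $n$ and the entries on $\mathcal K$, with the following property.*

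*Form $v'$ by independently replacing each $v_j$, $j\in\mathcal T$, with probability $q_j\in[0,1]$, by a uniformly chosen entry from $\mathcal K'$. Then*

$$d_T(v,v')\le CS^{3/2}\sqrt{\frac{T\rho^2}K\Big(1+\sum_jq_j^2\Big)}+\frac1{1000n}.$$

*Proof.* Let $\kappa$ be a sufficiently large integer multiple of $S$. If $K<\kappa$, the claim follows from (8) with $\mathcal K'=\mathcal K$. We may also assume that $\kappa T\rho^2/K$ is below a small absolute constant, since otherwise the bound exceeds one.

*Step 1: rounding the crowd.* Sort the entries on $\mathcal K$ and form $\lfloor K/\kappa\rfloor$ consecutive groups of size $\kappa$. Let $\mathcal K'$ be the union of the narrower half of these groups, rounded up. Then $K':=|\mathcal K'|\ge K/4$, and each retained group has width at most $4\rho\kappa/K$.

Replace the entries of each retained group, and their copies in $v'$, by one value from that group. By (8), this changes $d_T$ by at most $8\kappa\rho\sqrt T/K$. We also disclose the positions of all entries outside $\mathcal K'\cup\mathcal T$, and ignore those arms from now on.

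Until Step 5, assume that every $q_j\le1/300$. The *type* of an arm is its group if it carries an entry of $\mathcal K'$ or a copy of one. Its type is $j$ if it carries the unreplaced entry $j\in\mathcal T$.

*Step 2: revealing heavily sampled arms.* Let $t_0=\lfloor c_1/(\kappa\rho^2)\rfloor$ for a small constant $c_1$. Just before pull number $t_0+1$ of an arm, we reveal its type. There are at most $T/(t_0+1)\le\kappa T\rho^2/c_1\le K/1000$ reveals. So the number $m$ of unrevealed arms is always at least $K/8$.

Call a history *good* if:

- for each unrevealed arm, the likelihoods of any two means in the interval are within a factor $1.1$;
- at most $\kappa/2$ arms of each group have been revealed.

For an unrevealed arm, a log-likelihood ratio is at most $\rho|Z|+t_0\rho^2$, where $Z$ is the sum of its noise terms. By the Gaussian maximal inequality, $|Z|\le\sqrt{2t_0\kappa}$ throughout its first $t_0$ pulls, except with probability $2e^{-\kappa}$. This gives the first condition when $c_1$ is small.

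After a good history, the posterior under $v$ is the random matching of Lemma 5. Its matrix $A$ has the unrevealed arms as rows, the remaining entries as columns, and the likelihoods, rescaled in each row, as entries. So a reveal shows a given group with probability at most $2\kappa/m\le16\kappa/K$. By comparison with a binomial variable of mean at most $0.016\kappa$, that group violates the second condition with probability at most $e^{-\kappa}$.

We stop the experiment at the first history that is not good. Under $v$ this happens with probability at most $3ne^{-\kappa}$. Hence $d_T(v,v')$ is at most $3ne^{-\kappa}$ plus the distance between the stopped experiments.

*Step 3: the posterior under $v'$.* Fix a good history that is possible under $v$, in which $k_g$ arms of group $g$ have been revealed. Let $D$ be the replacement pattern, which sends $D_g$ entries to group $g$. Revealed entries of $\mathcal T$ cannot belong to $D$. For the other patterns, the likelihood of the history is proportional to

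$$\operatorname{per}(A^D)\prod_g\frac{(\kappa+D_g)!}{(\kappa+D_g-k_g)!},$$

where $A^D$ is $A$ with the column of each $j\in D$ replaced by a column of its new group.

Adding the replacement $j\to g$ to a pattern multiplies the prior by $\frac{q_j}{1-q_j}\frac\kappa{K'}$, the permanent by at most $1.1$, and the product by at most $2$. Write $\bar q=\sum_jq_j/K\le1/300$. Under the posterior,

$$\mathbb P(j\to g)\le3q_j\kappa/K',\qquad\mathbb P(j\in D)\le3q_j,\qquad\mathbb E|D|\le3K\bar q.$$

Let $P$ and $Q$ be the posterior laws of the type of an unrevealed arm $i$, under $v$ and $v'$ respectively. For a column $j\notin D$, applying Lemma 5 $|D|\le m$ times gives $|\pi_{ij}(A^D)/\pi_{ij}(A)-1|\le2|D|/m$. Consequently,

$$|Q(j)/P(j)-1|\le3q_j+48\bar q\qquad\text{for unrevealed }j\in\mathcal T.$$

A group $g$ has $P(g)\ge\kappa/(4m)$. It gains probability at most $\frac2m\cdot3K\bar q\kappa/K'$ from replaced columns. Hence

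$$|Q(g)/P(g)-1|\le48\bar q+96\bar q.$$

All these deviations are at most $1/2$. Since $P(j)\le16/K$ and $\bar q^2\le\sum_jq_j^2/K$, we obtain

$$\chi:=\sum_{\text{types}}\frac{(Q-P)^2}P\le\frac CK\sum_jq_j^2.$$

*Step 4: summing the relative entropy.* A reveal contributes $\mathrm{KL}(P\|Q)\le2\chi$. A pull of a revealed arm contributes nothing.

A pull of an unrevealed arm can occur only if $\rho\le1$. Translate the interval to $[0,\rho]$, and let $\varphi$ be the standard normal density. The two predictive densities differ at $y$ by at most $\rho\|P-Q\|_1(|y|+1)e^{|y|}\varphi(y)$. Each is at least $e^{-|y|-1/2}\varphi(y)$. Such a pull therefore contributes at most $C\rho^2\|P-Q\|_1^2\le C\rho^2\chi$.

By the chain rule and Pinsker's inequality,

$$d_T(v,v')\le C\Big(\frac{\kappa T\rho^2}K\sum_jq_j^2\Big)^{1/2}+3ne^{-\kappa}.$$

*Step 5: general probabilities.* Cap each $q_j$ at $1-e^{-\kappa}$, at a cost of $ne^{-\kappa}$. Carry out the replacement in $300\kappa$ stages. In each stage, an entry that has not yet been replaced has probability

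$$1-(1-q_j)^{1/(300\kappa)}\le\min\{q_j,1/300\},$$

and the other entries have probability zero. Apply Step 4 to each stage conditionally on the earlier ones, and sum. The additive terms total at most $1000\kappa ne^{-\kappa}\le1/(1000n)$. ∎

### B.3 Two alternatives

Put $\Gamma=4J$ and $\eta=C_1S^5\gamma$, where $C_1$ is a large constant.

**Lemma 7.** *There are finitely supported random vectors $z,z'$ with*

$$d_T(\mu,z),\ d_T(\mu,z')\le CS^6\gamma\sqrt T+0.001,$$

*and a set of good realizations of $z$, of probability at least $0.99$. For every good $z$, every $z'$ and every $t$,*

$$G_z(t)\le G^-(t-\eta),\qquad\tfrac12\big(G^+(t)+G_z(t)\big)\le G_{z'}(t-4\eta).\tag{9}$$

*The same holds for $-z$ and $-z'$ with the envelopes of $-\mu$.*

*Proof.* We use only cells with nonempty windows. Each operation below is applied to the cells of $\mu$ and, with signs reversed, to the cells of $-\mu$.

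Put $\bar\mu=\mu_{\lfloor n/2\rfloor}$. The first family of operations involves only the first $\lfloor n/2\rfloor$ arms and values at least $\bar\mu$. The second involves only the last $\lfloor n/2\rfloor$ arms and values at most $\bar\mu$. Thus the first changes $N$ only on $[\bar\mu,\infty)$, and the second only on $(-\infty,\bar\mu)$. On the latter interval, $N^+=N^-=N\ge n/3$. By symmetry it suffices to prove (9).

*Construction of $z$.* Process the cells in increasing order of $K$. For $c=(K,\rho)$, apply Lemma 6 to its crowd, with $\mathcal T=\{o_c+1,\dots,K\}$ and

$$q_{a,c}=\min\Big\{1,\ \Gamma\sqrt{w_c/(a-o_c)}\Big\}.$$

At that point the crowd is untouched, and all entries involved lie in $[\mu_{2K},y_c)$. We have $\sum_aq_{a,c}^2\le CS\Gamma^2w_c$ and $\rho^2w_c=K\gamma^2$. Summing Lemma 6 over the cells gives the bound on $d_T(\mu,z)$.

Say that $c$ *hits* the arms that it replaces. These arms end at or below $\mu_K$, and no arm in the top half ends above its original value. We call the outcome good if both of the following hold.

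- For every cell and every $b\le K$ with $b-o_c\ge\Gamma^2w_c$, the cell hits at least $J\sqrt{w_c(b-o_c)}$ arms in $(o_c,b]$.
- The total displacement of all arms is at most $CS\Gamma n\gamma$.

The mean number of hits in the first condition is at least $\Gamma\sqrt{w_c(b-o_c)}\ge\Gamma^2$. So that condition fails with probability at most $n^2e^{-\Gamma^2/4}$, which is below $0.005$ whenever cells exist. The expected displacement is at most $\sum_c2\Gamma\rho\sqrt{w_cK}\le2S\Gamma n\gamma$, and Markov's inequality handles the second condition.

*The first inequality.* Fix $x\ge\bar\mu$, and consider the cells with $x\in I_c$. Each has $K>N(x)$. Let $b$ be the largest index $a\le N(x)$ that none of these cells hits with probability one, or $0$ if there is none. All arms in $(b,N(x)]$ end at or below $x$.

Choose $c$ among these cells to maximize $\Delta=\sqrt{w_c(b-o_c)_+}$. If $\Delta>0$, then $q_{b,c}<1$, so $b-o_c>\Gamma^2w_c$. The cell then hits at least $J\Delta$ further arms. In every case,

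$$N_z(x)\le b-J\Delta\le N^-(x).$$

Below $\bar\mu$, the displacement bound gives $\int_{-\infty}^{\bar\mu}|N_z-N|\le CS\Gamma n\gamma$. Therefore $G_z(t)\le G^-(t)+\eta N^-(t)\le G^-(t-\eta)$.

*Cancelling the square-root terms.* Put $W(x)=\sum_{c:\,x\in I_c}w_c$. For $x\ge\bar\mu$, choose $c$ with $x\in I_c$ to maximize $\Delta'=\sqrt{w_c(N(x)-o_c)}$. Then $N^+\le N+W+J\Delta'$ at $x$.

Either $N(x)-o_c\ge\Gamma^2w_c$, in which case $N_z(x)\le N(x)-J\Delta'$, or else $\Delta'\le\Gamma w_c$. In both cases $N^++N_z\le2N+\Gamma^2W$ at $x$. This also holds if no window contains $x$. Integrating,

$$\tfrac12\big(G^+(t)+G_z(t)\big)\le G_\mu(t)+\Gamma^2\int_t^\infty W+CS\Gamma\gamma N(t).\tag{10}$$

*Construction of $z'$.* Call a cell *wide* if $S\Gamma^2w_c\le K$. Starting again from $\mu$, for each wide cell raise $\Gamma^2w_c$ arms of its crowd to $y_c$. Choose these arms uniformly at random, and disjointly across cells. Then $\mathbb E(z'_i-\mu_i)^2\le S\Gamma^2\gamma^2$ for every $i$, so (8) bounds $d_T(\mu,z')$.

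On $[\bar\mu,\infty)$, $N_{z'}-N$ is at least the contribution of the wide cells to $\Gamma^2W$. Below $\bar\mu$,

$$\int_{-\infty}^{\bar\mu}|N_{z'}-N|\le\sum_c\Gamma^2w_c\rho\le S\Gamma^2n\gamma.$$

A cell that is not wide has $\rho<\Gamma\sqrt S\gamma\le\eta$. It contributes at most $\Gamma^2K\gamma$ to (10), and only if $y_c>t$, which forces $K\le N(t-\eta)$. Summing over the powers of two $K$, the right side of (10) is at most $G_{z'}(t)+\eta N(t-\eta)$. Since $N_{z'}\ge N/3$ everywhere, this is at most $G_{z'}(t-4\eta)$. ∎

The next lemma removes the shifts in (9).

**Lemma 8.** *Let $u,u',v\in\mathbb R^n$ and $\eta>0$.*

*(i) If $G_{\pm u}(t)\le G_{\pm v}(t-\eta)$ for all $t$, there is $\tilde u\preceq v$ with $\|\tilde u-u\|_\infty\le\eta$.*

*(ii) If $\frac12(G_{\pm u}+G_{\pm u'})(t)\le G_{\pm v}(t-\eta)$ for all $t$, there is $\tilde v$ with $\|\tilde v-v\|_\infty\le5\eta$ and $(u,u')\preceq(\tilde v,\tilde v)$ in $\mathbb R^{2n}$.*

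*Proof.* Write $v^\downarrow$ for the decreasing rearrangement. For nonincreasing $g$, summation by parts gives

$$\langle g,v^\downarrow\rangle=\sum_k\alpha_k\Sigma_k(v)+\sum_k\alpha'_k\Sigma_k(-v).\tag{11}$$

Here $\alpha_k=(g_k)_+-(g_{k+1})_+\ge0$, with $g_{n+1}=0$, and $\alpha'$ is defined in the same way from $(-g)^\downarrow$. Note that $\sum_kk(\alpha_k+\alpha'_k)=\|g\|_1$.

(i) The hypothesis gives $\Sigma_k(\pm u)\le\Sigma_k(\pm v)+k\eta$. By (11), every $g$ satisfies

$$\langle g,u\rangle\le\langle g^\downarrow,v^\downarrow\rangle+\eta\|g\|_1.$$

The right side is the support function of $\{x:x\preceq v\}+[-\eta,\eta]^n$, so this set contains $u$.

(ii) We have $\Sigma_k(\pm(u,u'))\le\Sigma_k(\pm(v,v))+k\eta$ for $k\le2n$. In particular, the two averages differ by at most $\eta$. Translate $v$ to match them. Then raise its largest $\lfloor n/2\rfloor$ entries by $4\eta$, and lower its smallest $\lfloor n/2\rfloor$ entries by $4\eta$.

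For $k\le n$, these changes increase $\Sigma_k(\pm(v,v))$ by at least $k\eta$. For $k>n$, the required inequality follows from the equal sums and the case $2n-k$ with signs reversed. ∎

*Proof of Theorem 4.* Take $\nu\in\mathcal B_\gamma(\mu)$. By (5) and (9), every good $z$ satisfies $G_{\pm z}(t)\le G_{\pm\nu}(t-2\eta)$. Lemma 8(i) gives $\tilde z\preceq\nu$ within $2\eta$ of $z$. For other realizations put $\tilde z=z$. By Lemma 7 and (8), $d_T(\mu,\tilde z)\le0.1$ when $c_0$ is small.

(b) With probability at least $0.99$ we have $f(\tilde z)\le\tau$. So on $\mu$, a correct algorithm answers "above" within $T$ pulls with probability at most $0.21$. It gives the other answer with probability at most $0.1$. Its expected cost is therefore at least $T/2$.

(a) Choose $\nu,\nu'\in\mathcal B_\gamma(\mu)$ with $f(\nu')-f(\nu)>4\varepsilon$. Among the finitely many good realizations, let $\tilde z_*$ maximize $f(\tilde z)$. Put $F=f(\tilde z_*)\le f(\nu)$. By (5) and (9), every $z'$ satisfies

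$$\tfrac12(G_{\pm\nu'}+G_{\pm\tilde z_*})(t)\le G_{\pm z'}(t-6\eta).$$

Lemma 8(ii) gives $\tilde z'$ within $30\eta$ of $z'$, with $(\nu',\tilde z_*)\preceq(\tilde z',\tilde z')$. Again $d_T(\mu,\tilde z')\le0.1$ when $c_0$ is small. For every $a\in\mathcal A$,

$$2\sum_i\phi_a(\tilde z'_i)\ge\sum_i\phi_a(\nu'_i)+\sum_i\phi_a(\tilde z_{*,i})\ge f(\nu')+F.$$

Taking the infimum over $a$ gives $f(\tilde z')>F+2\varepsilon$ for every realization. On the other hand, $f(\tilde z)\le F$ with probability at least $0.99$.

Run an $\varepsilon$-correct algorithm on $\mu$ for at most $T$ pulls. By comparison with $\tilde z$, it returns a value above $F+\varepsilon$ with probability at most $0.21$. By comparison with $\tilde z'$, it returns a value at most $F+\varepsilon$ with probability at most $0.2$. Its expected cost is therefore at least $T/2$. ∎

## C Explicit rates

### C.1 Proof of Corollary 1

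Write $\Psi(\gamma)=\Psi_{\gamma^{-2}}(\mu)$. The ratio $\Psi(\gamma)/\gamma$ is nondecreasing, so logarithmic factors in $\Psi$ can be absorbed into $\gamma$.

*Upper bound.* We have $\sum_i(\nu_i)_+^2=2\int_0^\infty G_\nu$. By (5), this lies between $2\int(x-\gamma)_+N^-$ and $2\int(x+\gamma)_+N^+$. Replacing $N^\pm$ by $N$ gives $\sum_i(\mu_i\pm\gamma)_+^2$, which is within $2\Psi(\gamma)$ of $\sum_i(\mu_i)_+^2$. Since $N-N^-\le N^+-N$, it remains to bound, for each cell,

$$\int_{I_c}(x+\gamma)_+\Big(w_c+\sqrt{w_c(N(x)-o_c)}\Big)dx.$$

If $\mu_K\ge\rho$, this is at most $3\mu_K\cdot2K\gamma\le6\gamma\|\mu\|_1$. Otherwise $y_c<2\rho\le\gamma\sqrt n$. By Cauchy–Schwarz, the integral is then at most

$$4K\gamma^2+\Big(w_c\int_0^{2\rho}x\,dx\int_{I_c}x_+(N(x)-o_c)\,dx\Big)^{1/2}\le4K\gamma^2+\gamma\Big(K\sum_{0<\mu_i<y_c}\mu_i^2\Big)^{1/2}.$$

Treating $-\mu$ in the same way gives $\omega_\gamma\le CJ\Psi(\gamma)$, and Theorem 1 applies.

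*Lower bound.* The term $n$ was noted in Section 3. Suppose that $\Psi(\gamma)>CS\varepsilon$ for a large $C$. We show that $\mathrm{OPT}=\tilde\Omega(\gamma^{-2})$.

If $\gamma\|\mu\|_1+n\gamma^2>2\varepsilon$, move every coordinate away from zero by $\gamma$ and apply (8).

Otherwise, split the last term of (3) into dyadic scales. Entries with $|\mu_i|\le\gamma$ contribute at most $n\gamma^2$. So for some $\rho\le\gamma\sqrt n$, the number $M$ of entries with $\rho/2<|\mu_i|\le\rho$ satisfies $\gamma\rho\sqrt{nM}>100\varepsilon$. Put $w=n\gamma^2/\rho^2\ge1$.

Since $n\gamma^2\le2\varepsilon$, we have $\sqrt{M/w}>50$. Since $\gamma\|\mu\|_1\le2\varepsilon$, at least $0.9n$ entries have $|\mu_i|\le\rho/4$. Apply Lemma 6 with these entries as the crowd, replacing each of the $M$ entries with probability $\sqrt{w/M}$.

With probability at least $0.99$, at least $\sqrt{wM}/4$ entries are replaced. Each replacement lowers the squared norm by at least $3\rho^2/16$, for a total exceeding $4\varepsilon$. The distance $d_T$ is at most $CS^{3/2}\gamma\sqrt T+0.001$, and the testing argument of Theorem 4 concludes. ∎

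### C.2 Proof of Theorem 3

For powers of two $K\le n/4$, let $o_K=\#\{i:\mu_i\ge\mu_{2K}+\gamma\sqrt K\}$. Every cell with this $K$ has $o_c\ge o_K$. Put

$$e_k=\max\Big\{k,\ \max_K\sqrt{K(k-o_K)_+}\Big\}.$$

We first show that every $\nu\in\mathcal B_\gamma(\mu)$ satisfies

$$|\Sigma_k(\nu)-\Sigma_k(\mu)|\le(2J+2)\gamma e_k.\tag{12}$$

For the lower estimate, take $a=\min\{k,N(x)\}$ in the definition of $N^-$. Each cell's penalty integrates to at most $\rho\sqrt{w_c(k-o_K)_+}\le\gamma e_k$. Also $kt+\int_t^\infty\min\{k,N\}\ge\Sigma_k(\mu)$ for every $t$. Now use (5).

For the upper estimate, choose $t\ge\mu_k$ with $\sum_{i\le k}(t-\mu_i)_+=\gamma e_k$. Then $kt+G_\mu(t)=\Sigma_k(\mu)+\gamma e_k$. In $G^+(t)-G_\mu(t)$, each square-root term again contributes at most $\gamma e_k$.

It remains to bound $\rho w_c=K\gamma^2/\rho$ for cells with $y_c>t$. If $2K\le k$, it is at most $\gamma k$. Otherwise $t-\mu_i<\rho$ for all $i\le k$, so $\gamma e_k\le\rho(k-o_K)_+$. This again gives $\rho w_c\le\gamma e_k$, and (12) follows.

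Let $g$ be nonincreasing, with coefficients $\alpha_k$ as in (11). Summation by parts and Cauchy–Schwarz give

$$\sum_k\alpha_ke_k\le\|g\|_1+\sum_K\sqrt K\sum_{o_K<k\le K}\frac{|g_k|}{\sqrt{k-o_K}}\le\|g\|_1+C\sqrt S\sum_K\sqrt K\,\|g_{(o_K,K]}\|_2.$$

Let $p(g)$ be $\|g\|_1+\sum_K\sqrt K\|g_{(o_K,K]}\|_2$, plus the corresponding sum for $-\mu$. This is a norm with $p(g)\le C\sqrt n\|g\|_2$. By (11) and (12),

$$|\langle g,\nu^\downarrow-\mu\rangle|\le CS^3\gamma\,p(g).\tag{13}$$

A subgradient of $f$ at a sorted point can be taken to be sorted. This follows from the rearrangement inequality and the symmetry of the convex conjugate.

(a) Apply (13) to subgradients at $\mu$ and at $\nu^\downarrow$. This gives $\omega_\gamma\le CS^3\gamma b\sqrt n$. The upper bound of Theorem 1 does not use the form (2), so it yields the stated cost.

For a norm, choose $x$ with $f(x)=3\varepsilon$ and $\|x\|_2=3\varepsilon/b$. By (8), distinguishing $0$ from a random permutation of $x$ takes $\Omega(nb^2/\varepsilon^2)$ pulls.

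(b) Let $g=\nabla f(\mu)$ and $g'=\nabla f(\nu^\downarrow)$. Exchanging two coordinates shows that $|g_i-g_j|\le L|\mu_i-\mu_j|$. Hence

$$|g_i|\le\|g_{(K,2K]}\|_1/K+L\gamma\sqrt K\qquad\text{for }i\in(o_K,K],$$

and so $p(g)\le C(\|g\|_1+L\gamma n^{3/2})$. Convexity and smoothness give

$$\langle g,\nu^\downarrow-\mu\rangle\le f(\nu)-f(\mu)\le\langle g',\nu^\downarrow-\mu\rangle-\frac{\|g'-g\|_2^2}{2L}.$$

Apply (13), use $p(g')\le p(g)+C\sqrt n\|g'-g\|_2$, and maximize over $\|g'-g\|_2$. The result is $\omega_\gamma\le CS^6\big(\gamma\|g\|_1+Ln^{3/2}\gamma^2\big)$. ∎

### C.3 Proof of Proposition 2

For a large integer $p$, put $n=p^{25}$, $M=p^8$, $\sigma=1/p$ and $\varepsilon=p^3=\sigma\sqrt M$. Let $v$ have the $M$ entries $\sigma(2+j/M)$, $j=1,\dots,M$, and zeros elsewhere. Define the symmetric convex function

$$f(\nu)=\big(G_\nu(\sigma)-G_v(\sigma)+3\varepsilon\big)_+.$$

Set each nonzero entry of $v$ to zero independently with probability $6/\sqrt M$. With probability at least $0.99$, the resulting $\mu$ has $f(\mu)=0$, whereas $f(v)=3\varepsilon$. By Lemma 6, every $\varepsilon$-correct algorithm has expected cost $\tilde\Omega(np^2)$ on some such $\mu$.

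We now fix such a $\mu$ and show that $\mathrm{OPT}(f,\mu,\varepsilon)=\tilde O(np)$. In the following algorithm, all estimates hold together except with probability $n^{-C}$.

1. Estimate every arm to within $1$, and check that every estimate is at most $2$.
2. Select each arm independently with probability $1/p$, and estimate the selected arms to within $\sigma/2$.
3. Re-estimate those whose estimate exceeds $\sigma/2$ to within $\sigma/(5M)$. Check that the results lie within $\sigma/(5M)$ of distinct nonzero entries of $\mu$.
4. If both checks pass, return $0$. Otherwise estimate $f$ by uniform sampling, with $\mathrm{poly}(n)$ pulls.

On $\mu$ the checks pass whenever the estimates hold. The expected cost is therefore $\tilde O(n+np+M^3p^2)=\tilde O(np)$.

Returning $0$ is wrong only if $f(\nu)>\varepsilon$, which implies $G_\nu(\sigma)>G_\mu(\sigma)+\varepsilon$. If the first check passes, every $\nu_i\le3$. Group the arms above $\sigma$ according to the nonzero entry of $\mu$ within $2\sigma/(5M)$ of them, and call an arm *stray* if there is no such entry.

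One arm from each group contributes at most $G_\mu(\sigma)+\sigma$ in total. So there are at least $p^3/4$ other arms above $\sigma$. This yields at least $p^3/8$ disjoint witnesses, each a stray arm or a pair from one group.

A witness is selected with probability at least $p^{-2}$, and a selected witness fails the second check. All witnesses are missed with probability at most $e^{-p/8}$. The algorithm is therefore $\varepsilon$-correct, and the ratio of the two costs is $\tilde\Omega(p)=\tilde\Omega(n^{1/25})$. ∎
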